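# On the Compatibility of Learned Operator Corrections with the Regulariser

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forward-adjoint correction of an approximate operator is meant to leave the range of the approximate adjoint and to be usable with any regulariser. We show that it cannot do both, and we determine the trade-off. Let $\theta$ be the largest angle from the range of the accurate adjoint to that of the approximate one. If reconstructions are to be unique for all regularisers of condition number $\kappa$, the infimum of the relative adjoint error over all nonlinear corrections is $\sin\big((\theta-2\arctan\kappa^{-1/2})_+\big)$. For a single regulariser, a correction can reproduce the accurate reconstruction exactly, for all data and all regularisation parameters, even though the two operators have different kernels. This is possible for every regulariser of condition number $\kappa$ if and only if $\kappa<\cot^2(\theta/2)$. The corrected dynamics are locally stable in this whole range and converge globally within an absolute factor of the threshold, but can have periodic orbits just below it.

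## 1. Introduction

Iterative reconstruction applies the forward operator and its adjoint many times, so an expensive model is often replaced by a cheap one. Let $X,Y$ be finite-dimensional real Hilbert spaces, let $A:X\to Y$ be the accurate linear operator, $A\ne0$, and let $\widetilde A:X\to Y$ be a linear approximation. Given data $y$, a regulariser $R$ and $\lambda>0$, we want to compute

$$\hat x(y,\lambda)=\operatorname*{arg\,min}_{x\in X}\ \tfrac12\|Ax-y\|^2+\lambda R(x).\tag{1.1}$$

Lunz, Hauptmann, Tarvainen, Schönlieb and Arridge [11] proposed to learn a *forward-adjoint correction*

$$A_\Theta=F_\Theta\circ\widetilde A,\qquad A^*_\Phi=G_\Phi\circ\widetilde A^*,$$

and to reconstruct by finding an equilibrium of

$$\dot x=-D_y(x)-\lambda\nabla R(x),\qquad D_y(x):=A_\Phi^*\big(A_\Theta(x)-y\big).\tag{1.2}$$

In this paper a *correction* is any pair of continuous maps $F_\Theta:Y\to Y$ and $G_\Phi:X\to X$ with $G_\Phi(0)=0$. Our negative results therefore do not depend on the network size or the training method.

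Two arguments for this design are given in [11]. First, correcting only the forward operator confines the data gradient to $\operatorname{rng}\widetilde A^*$ [11, Theorem 3.1], and $G_\Phi$ lifts this restriction. Second, an explicit correction leaves the choice of regulariser free.

Our question is whether these two properties are compatible: *which regularisers can be combined with a correction that leaves the range of the approximate adjoint?* The reason for doubt is that $G_\Phi$ lets the data term move the iterate along $\ker\widetilde A$, while $D_y$ cannot detect such a movement. Only the regulariser responds to it.

The answer depends on the condition number $\kappa$ of the regulariser and on the largest angle $\theta$ from $\operatorname{rng}A^*$ to $\operatorname{rng}\widetilde A^*$. The dividing line is

$$\kappa<\cot^2(\theta/2).\tag{1.3}$$

It involves neither $\lambda$, nor the dimension, nor the singular values of the operators.

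We first consider one correction used with many regularisers. If equilibria are unique for all strongly convex quadratic regularisers, the range restriction of the forward-only method returns (Theorem 3.1). For bounded $\kappa$ we find the smallest possible adjoint error, and linear corrections suffice to approach it (Theorem 3.4).

We then fix the regulariser. Condition (1.3) is necessary and sufficient for every regulariser of condition number $\kappa$ to admit a correction without any reconstruction error (Theorem 4.2). The resulting dynamics are in general not a gradient flow, and their forward error need not be small. Nevertheless they are locally stable under (1.3) (Theorem 4.4), and globally convergent if the admissible value of $\tan\theta$ is divided by $2+\sqrt2$ (Theorem 4.5). Some such factor is necessary (Appendix A).

The closest earlier results are of two kinds. For learned corrections, surveyed in [1], the analysis in [11, Section 4.2] shows that the dynamics reach a neighbourhood of $\hat x$ if both operator errors are small along the trajectory. Hauptmann, Korolev and Thorpe [9] modify the descent to keep it near a sampled manifold. Our results concern the unmodified dynamics and all $y\in Y$, and they need accuracy of the forward correction only at the reconstructions themselves.

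For linear operators with a mismatched adjoint, convergence has been obtained from spectral conditions in the quadratic case, or by letting a shift or strong convexity dominate the mismatch [3, 4, 6, 10, 13]. For example, with forward operator $A_1$, adjoint $A_2^*$ and an $m$-strongly convex regulariser, the uniqueness condition of [13, Theorem 2.3] reads $\lambda m>\|A_1-A_2\|^2/4$. Such conditions allow nonsmooth regularisers, which we do not treat. However, they fail for small $\lambda$, and the limit generally differs from $\hat x$. To our knowledge, the threshold (1.3), the optimal adjoint error and the stability of exact corrections are new.

Section 2 introduces the two angles behind (1.3). Section 3 treats corrections that serve many regularisers, and Section 4 constructs exact corrections and analyses their convergence. Section 5 accounts for training errors and finite step sizes.

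### Glossary

| Symbol | Description | Definition |
|---|---|---|
| $V$, $K$ | Range of accurate adjoint, approximate kernel | $\operatorname{rng}A^*$, $\ker\widetilde A$ |
| $P$, $P^\perp$, $P_K$ | Orthogonal projections | onto $V$, $V^\perp$, $K$ |
| $\theta$ | Angle of the approximate model | $\sin\theta=\lVert P_KP\rVert$ |
| $\phi$ | Angle of the regulariser | $\sin\phi=(\kappa-1)/(\kappa+1)$ |
| $\rho$ | Coupling | $\tan\theta\tan\phi$ |
| $\mathcal M_R$ | Source set | $\{x:\nabla R(x)\in V\}$ |

## 2. Two angles

### 2.1. The angle of the regulariser

For $\kappa\ge1$, let $\mathcal R_\kappa$ be the class of differentiable functionals that, for some $m>0$, are $m$-strongly convex and have an $L$-Lipschitz gradient with $L=\kappa m$. Throughout we write

$$c=\frac{L+m}2,\qquad r=\frac{L-m}2,\qquad \sin\phi=\frac rc,\qquad \phi\in[0,\pi/2).$$

The class contains all quadratics $\frac12\langle Q(x-\bar x),x-\bar x\rangle$ with any centre $\bar x$ and with $Q$ symmetric positive definite of condition number at most $\kappa$. The next lemma is the classical Kantorovich inequality together with its converse.

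**Lemma 2.1 (Turning angle).**

(i) *Let $R\in\mathcal R_\kappa$, $h=x-x'\neq0$ and $g=\nabla R(x)-\nabla R(x')$. Then $\|g-ch\|\le r\|h\|$. In particular, $\|g\|\ge m\|h\|$ and $\angle(g,h)\le\phi$.*

(ii) *If $g,h\ne0$ and $\angle(g,h)\le\phi$, then $g=Qh$ for a symmetric positive definite $Q$ of condition number at most $\kappa$.*

*Proof.* Part (i) is a rearrangement of the standard inequality $(m+L)\langle g,h\rangle\ge\|g\|^2+mL\|h\|^2$ [14, Theorem 2.1.12].

For (ii), choose $c'>0$ so that $g/c'$ is the orthogonal projection of $h$ onto $\mathbb Rg$. Then $\|g-c'h\|=r'\|h\|$ with $r'\le c'\sin\phi$. Take a symmetric orthogonal $U$ with $r'Uh=g-c'h$, and set $Q=c'I+r'U$. ∎

### 2.2. The angle of the approximate model

**Assumption 2.2 (Correctable adjoint).** We assume throughout that $\operatorname{rng}A\subset\operatorname{rng}\widetilde A$.

This holds, for instance, if $\widetilde A$ is onto. It is equivalent to the existence of a map $G_\Phi$ with $A^*_\Phi=A^*$, which can be taken linear. By Proposition 4.1 below, it is necessary for exact reconstruction.

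Define $\theta\in[0,\pi/2]$ by $\sin\theta=\|P_KP\|$. Since $K^\perp=\operatorname{rng}\widetilde A^*$, this is the angle described in the introduction. It vanishes exactly when $\ker\widetilde A\subset\ker A$. From $\kappa=(1+\sin\phi)/(1-\sin\phi)$ we obtain

$$\kappa<\cot^2(\theta/2)\iff\theta+\phi<\pi/2\iff\theta<\pi/2\ \text{ and }\ \rho:=\tan\theta\tan\phi<1.$$

Also, $\pi/2-\phi=2\arctan\kappa^{-1/2}$.

We write $x=u+n$ with $u\in V$ and $n\in V^\perp$. The following oblique projection is familiar from consistent sampling [15].

**Lemma 2.3 (Visible coordinate).** *If $\theta<\pi/2$, there is a linear $T:V^\perp\to V$ with $\|T\|\le\tan\theta$ such that $Zx:=u+Tn$ is a linear function of $\widetilde Ax$.*

*Proof.* For $k\in K$ we have $\|Pk\|\le\sin\theta\|k\|$, and hence $\|Pk\|\le\tan\theta\|P^\perp k\|$. Set $T(P^\perp k)=-Pk$, and extend $T$ by zero on the orthogonal complement of $P^\perp K$ in $V^\perp$. Then $Z$ vanishes on $K$. ∎

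#### 2.2.1. The downsampling toy case

The toy case of [11] has $X=\mathbb R^{2J}$, $Y=\mathbb R^J$ and

$$(Ax)_j=\tfrac14x_{2j-2}+\tfrac12x_{2j-1}+\tfrac14x_{2j},\qquad(\widetilde Ax)_j=x_{2j-1},$$

with entries outside $1,\dots,2J$ set to zero. The kernel $K$ consists of the vectors supported on even indices, and

$$V=\{v:\ 2v_{2j}=v_{2j-1}+v_{2j+1},\ j=1,\dots,J\}.\tag{2.1}$$

Hence $\tan\theta=\frac12\|I+S\|=\cos\frac{\pi}{2J+1}$, where $S$ is the $J\times J$ shift matrix. Under grid refinement $\theta$ increases to $\pi/4$, and the threshold in (1.3) decreases to $3+2\sqrt2$.

## 3. One correction for many regularisers

### 3.1. The adjoint problem revisited

A minimal requirement on (1.2) is that it has at most one equilibrium, as the accurate problem does. This already limits how far the corrected gradient can leave $\operatorname{rng}\widetilde A^*$.

**Theorem 3.1 (Unlearnability of a regulariser-independent adjoint).** *Fix a correction, $y\in Y$ and $\lambda>0$. Suppose that (1.2) has at most one equilibrium for each quadratic $R\in\mathcal R_\kappa$. Then, for all $x,x'\in X$,*

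$$\big\|P_K\big(D_y(x)-D_y(x')\big)\big\|\le\frac{2\sqrt\kappa}{\kappa+1}\,\|D_y(x)-D_y(x')\|.\tag{3.1}$$

*If the hypothesis holds for every $\kappa$ and $y\in A_\Theta(X)$, then $D_y(x)\in\operatorname{rng}\widetilde A^*$ for all $x$.*

*Proof.* The constant in (3.1) is $\cos\phi$. Suppose that $\Delta=D_y(x)-D_y(x')$ violates the inequality, so that $\angle(P_K\Delta,\Delta)<\phi$. Put $x_t=x-tP_K\Delta$. Then $D_y(x_t)=D_y(x)$, and $\angle(x_t-x',-\Delta)<\phi$ for large $t$.

Lemma 2.1(ii) gives $Q$ with $\lambda Q(x_t-x')=-\Delta$. Choose the centre $\bar x$ so that $\lambda Q(x'-\bar x)=-D_y(x')$. Then $x'$ and $x_t$ are distinct equilibria, a contradiction.

For the last statement, let $\kappa\to\infty$ and take $x'$ with $A_\Theta(x')=y$, so that $D_y(x')=0$. ∎

The last statement is the restriction that the adjoint correction was introduced to remove. Its linear case reflects the classical fact that a monotone matrix and its transpose have the same kernel.

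**Remark 3.2.** The obstruction is also local. Let $D_y$ be $C^1$ near $x'$ with Jacobian $B$, and suppose that $\|P_KBh\|>\cos\phi\|Bh\|$ for some $h$. Put $h_t=h-tP_KBh$, so that $Bh_t=Bh$. For large $t$ and then small $\varepsilon>0$, Lemma 2.1(ii) gives $Q$ with $(B+\lambda Q)h_t=-\varepsilon h_t$. With a suitable centre, $x'$ is therefore an unstable equilibrium.

### 3.2. Attaining the bound

Below the threshold the adjoint can be corrected completely. We choose a metric in which the corrected data term is monotone and then add turning angles, as in Gustafson's criterion for operator products [8].

**Proposition 3.3 (A linear correction for all of $\mathcal R_\kappa$).** *Assume (1.3), and let $A_\Theta=AZ$ and $A_\Phi^*=A^*$. There is a Hilbert norm on $X$ in which, for every $R\in\mathcal R_\kappa$, $y$ and $\lambda$, the flow (1.2) contracts at rate $\lambda m\cos(\theta+\phi)$. In particular, it converges to a unique equilibrium.*

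*Proof.* Define the symmetric operator $M$ by

$$\langle Mx,x\rangle=\|u+Tn\|^2+\|Tn\|^2+\|n\|^2.$$

In singular vectors of $T$, it splits into an identity and blocks

$$\begin{pmatrix}1&\tan\vartheta\\ \tan\vartheta&1+2\tan^2\vartheta\end{pmatrix},\qquad0<\vartheta\le\theta,$$

with eigenvalues $1/(1\pm\sin\vartheta)$. Lemma 2.1(i), applied to $\frac12\langle Mx,x\rangle$, gives $\angle(Mh,h)\le\theta$.

For $v\in V$ we have $\langle Mh,v\rangle=\langle Zh,v\rangle$, so $\langle Mh,A^*AZh\rangle=\|AZh\|^2\ge0$. With $g,h$ as in Lemma 2.1(i), we have $\angle(Mh,g)\le\theta+\phi<\pi/2$. Therefore

$$\langle Mh,A^*AZh+\lambda g\rangle\ge\lambda\cos(\theta+\phi)\|Mh\|\|g\|\ge\lambda m\cos(\theta+\phi)\langle Mh,h\rangle.$$

Apply this to the difference of two trajectories. ∎

Call a correction *$\kappa$-admissible* if it has two properties. It can fit all noise-free data, that is $\operatorname{rng}A\subset A_\Theta(X)$, and (1.2) has at most one equilibrium for all $R\in\mathcal R_\kappa$, $y$ and $\lambda$. Its relative adjoint error is

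$$E=\sup_{0\ne\xi\in\operatorname{rng}A}\frac{\|A_\Phi^*(\xi)-A^*\xi\|}{\|A^*\xi\|}.$$

**Theorem 3.4 (Optimal adjoint error).** *The infimum of $E$ over all $\kappa$-admissible corrections is*

$$\sin\big((\theta-2\arctan\kappa^{-1/2})_+\big).$$

*It is approached by linear corrections whose dynamics converge globally for all $R\in\mathcal R_\kappa$, $y$ and $\lambda$.*

*Proof.* By Proposition 3.3 we may assume $\theta+\phi\ge\pi/2$.

*Lower bound.* Choose $\xi\in\operatorname{rng}A$ so that $v=A^*\xi$ is a unit vector with $\|P_Kv\|=\sin\theta$. Apply (3.1) with $y=0$, $A_\Theta(x)=\xi$ and $A_\Theta(x')=0$. It shows that $A_\Phi^*(\xi)$ is zero or makes an angle of at least $\phi$ with $P_Kv$. Since $\angle(v,P_Kv)=\pi/2-\theta$, its distance from $v$ is at least $\sin(\theta+\phi-\pi/2)$.

*Upper bound.* Fix $0<\beta<\pi/2-\phi$. An orthonormal eigenbasis of $PP_KP$ on $V$ can be written as

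$$v_i=\cos\theta_i\,a_i+\sin\theta_i\,b_i,\qquad0\le\theta_i\le\theta,$$

with orthonormal families $a_i\in K^\perp$ and $b_i\in K$. Here $b_i$ is omitted if $\theta_i=0$. If $\theta_i=\pi/2$, we choose $a_i$ to extend the family, which is possible because $\dim K^\perp\ge\dim V$ by Assumption 2.2.

Let $w_i$ be obtained from $v_i$ by replacing $\theta_i$ with $\min(\theta_i,\beta)$. Put $W=\operatorname{span}\{w_i\}$ and $B=AP_W$. Then $P_Wv_i=\cos((\theta_i-\beta)_+)w_i\neq0$, and the spaces $\operatorname{span}\{a_i,b_i\}$ are mutually orthogonal. Hence

$$\operatorname{rng}B^*=W,\qquad\operatorname{rng}B=\operatorname{rng}A,\qquad\|B^*\xi-A^*\xi\|\le\sin(\theta-\beta)\|A^*\xi\|.$$

The pair $(B,\widetilde A)$ has angle $\beta$. Proposition 3.3 for this pair gives a $\kappa$-admissible correction with $A_\Phi^*=B^*$. Now let $\beta\uparrow\pi/2-\phi$. ∎

An adjoint with values in $\operatorname{rng}\widetilde A^*$ has error at least $\sin\theta$, with equality for $P_{K^\perp}A^*$. Thus leaving this range gains at most $2/\sqrt\kappa$ in relative accuracy if the correction must serve all of $\mathcal R_\kappa$.

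## 4. Exact forward-adjoint corrections

We now let the correction depend on $R$. Call it *exact for $R$* if $\hat x(y,\lambda)$ is an equilibrium of (1.2) for every $y\in Y$ and every $\lambda>0$.

### 4.1. Obtaining an exact correction

The relevant set of images is described by the source condition [2],

$$\mathcal M_R=\{x:\nabla R(x)\in V\}.$$

It is the set of all solutions of (1.1). Indeed, the optimality condition places $\hat x$ in $\mathcal M_R$, and $\nabla R(x)=A^*\xi$ implies $x=\hat x(Ax+\lambda\xi,\lambda)$. We first show that errors of the two networks cannot compensate for each other.

**Proposition 4.1 (Form of an exact correction).** *Let $R\in\mathcal R_\kappa$. A correction is exact for $R$ if and only if*

$$A^*_\Phi=A^*\ \text{ on }Y,\qquad A^*A_\Theta=A^*A\ \text{ on }\mathcal M_R.\tag{4.1}$$

*In that case $\hat x(y,\lambda)$ is the only equilibrium.*

*Proof.* By the optimality condition, exactness means

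$$A_\Phi^*(A_\Theta(\hat x)-y)=A^*(A\hat x-y),\qquad\hat x=\hat x(y,\lambda),\tag{4.2}$$

for all $y$ and $\lambda$. This follows from (4.1).

Conversely, assume (4.2) and let $x_R$ minimise $R$. Since $R(\hat x)-R(x_R)\le\|Ax_R-y\|^2/(2\lambda)$, we have $\hat x\to x_R$ as $\lambda\to\infty$. Put $b=A_\Theta(x_R)-Ax_R$. As $y$ is arbitrary, the limit of (4.2) gives $A_\Phi^*(\xi)=A^*(\xi-b)$ for all $\xi\in Y$. Taking $\xi=0$ shows $A^*b=0$. Hence $A_\Phi^*=A^*$, and (4.2) gives the second identity.

Under (4.1), every equilibrium lies in $\mathcal M_R$. It therefore satisfies the optimality condition of (1.1). ∎

**Theorem 4.2 (Threshold for exact correction).** *Every $R\in\mathcal R_\kappa$ admits an exact correction if and only if $\kappa<\cot^2(\theta/2)$. Under this condition, for each $x\in X$ there is a unique $\Pi(x)\in\mathcal M_R$ with $Z\Pi(x)=Zx$. The map $\Pi$ is a Lipschitz function of $\widetilde Ax$, and an exact correction is*

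$$A_\Theta=A\circ\Pi,\qquad A^*_\Phi=A^*.\tag{4.3}$$

*Proof.* The set $\mathcal M_R$ is the graph of

$$N:V\to V^\perp,\qquad N(u)=\operatorname*{arg\,min}_{n\in V^\perp}R(u+n).$$

For two points of $\mathcal M_R$, the gradient difference $g$ in Lemma 2.1(i) lies in $V$. Thus $c\|P^\perp h\|\le r\|h\|$, which says that $N$ is $\tan\phi$-Lipschitz.

Under (1.3), $TN$ is a contraction with constant $\rho<1$. Hence $u+TN(u)=Zx$ has a unique solution, which depends Lipschitz continuously on $Zx$. Set $\Pi(x)=u+N(u)$. By Lemma 2.3, (4.3) is a correction. It satisfies (4.1) because $\Pi$ fixes $\mathcal M_R$.

If (1.3) fails, there are unit vectors $k\in K$ and $v\in V$ with $\angle(k,v)=\pi/2-\theta\le\phi$. Take $Q$ with $Qk=v$ from Lemma 2.1(ii), and let $R(x)=\frac12\langle Qx,x\rangle$. Both $0$ and $k$ lie in $\mathcal M_R$, and every correction has $A_\Theta(k)=A_\Theta(0)$. So (4.1) would force $A^*Ak=0$, that is $k\perp V$. This contradicts $\langle k,v\rangle>0$. ∎

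The dependence on $R$ cannot be removed unless $\theta=0$. Every point $x$ belongs to the source set of $\|\cdot-x\|^2$, so a correction exact for all of $\mathcal R_\kappa$ has $A^*A_\Theta=A^*A$ on all of $X$.

#### 4.1.1. The toy case with an edge-preserving regulariser

Theorem 4.2 concerns the worst regulariser in a class, and particular regularisers can do better. Consider the one-dimensional form of the pseudo-Huber functional used in [11],

$$R(x)=\sum_{i=1}^{2J-1}\psi(x_{i+1}-x_i),\qquad\psi(t)=\sqrt{\delta^2+t^2}-\delta.$$

It lies in no $\mathcal R_\kappa$. Problem (1.1) still has a unique solution, because $R$ is strictly convex and coercive modulo constants and $A$ does not annihilate constants.

**Proposition 4.3 (Exact correction of downsampling).** *For the operators of Section 2.2.1 and every $\delta>0$, there is a correction for which $\hat x(y,\lambda)$ is the only equilibrium of (1.2), for all $y$ and $\lambda$.*

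*Proof.* It suffices to show that each $z\in\mathbb R^J$ is the vector of odd entries of exactly one $x(z)\in\mathcal M_R$, depending continuously on $z$. Then $F_\Theta(z)=Ax(z)$ and $A_\Phi^*=A^*$ satisfy (4.1), which gives the claim as before.

Put $f_i=\psi'(x_{i+1}-x_i)\in(-1,1)$ for $1\le i<2J$, and $f_i=0$ otherwise. Then $(\nabla R(x))_i=f_{i-1}-f_i$. By (2.1), $x\in\mathcal M_R$ if and only if

$$b_j:=f_{2j-1}-f_{2j}=\tfrac13(f_{2j-2}-f_{2j+1}),\qquad j=1,\dots,J.\tag{4.4}$$

Fix the odd entries. Both $f_{2j-1}$ and $-f_{2j}$ are nondecreasing functions of $x_{2j}$. Their sum $b_j$ is strictly increasing, with range containing $(-1,1)$. So $x_{2j}$, $f_{2j-1}$ and $f_{2j}$ are continuous functions of $(b_j,z)$. At fixed $z$ their increments satisfy

$$|\Delta f_{2j-1}|+|\Delta f_{2j}|=|\Delta b_j|.$$

Consequently the right-hand side of (4.4), which always lies in $[-\frac23,\frac23]^J$, is a $\frac13$-contraction of this cube in the $\ell^1$ norm. Its fixed point is unique and continuous in $z$. ∎

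Thus the discarded pixels of every reconstruction can be recovered from the retained ones, with no assumption on the data. We make no stability claim for this example.

### 4.2. Convergence analysis

For $R\in\mathcal R_\kappa$ and the correction (4.3), the dynamics are

$$\dot x=-A^*\big(A\Pi(x)-y\big)-\lambda\nabla R(x).\tag{4.5}$$

At $x=\hat x+k$ with $k\in K$, the forward error is $\|Ak\|$, so we cannot treat it as small.

We start with local stability. The proof uses a frequency-dependent multiplier, in the manner of robust control [12], chosen so that nothing is lost at the threshold.

**Theorem 4.4 (Stability up to the threshold).** *Assume (1.3). Let $y\in Y$ and $\lambda>0$, and let $R\in\mathcal R_\kappa$ be $C^2$ near $\hat x(y,\lambda)$. Then $\hat x(y,\lambda)$ is locally exponentially stable for (4.5). If $R$ is quadratic, it is globally exponentially stable.*

*Proof.* We absorb $\lambda$ into $R$, which changes neither $\kappa$ nor $\Pi$. Let $Q=\nabla^2R(\hat x)$, with spectrum in $[m,L]$. By the implicit function theorem, $N$ is $C^1$ near $P\hat x$ and $\Pi$ is $C^1$ near $\hat x$. The derivative $\Pi'$ at $\hat x$ satisfies $P^\perp Q\Pi'=0$ and $Z\Pi'=Z$.

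We complexify all spaces, with inner products linear in the first argument. Suppose that the linearisation has an eigenvalue $s$ with $\operatorname{Re}s\ge0$ and eigenvector $x$. Put $x_0=\Pi'x$ and $k=x-x_0$. Then

$$v:=(s+Q)x=-A^*Ax_0\in V,\qquad Qx_0\in V,\qquad Zk=0.$$

The last relation gives $\|Pk\|\le\tan\theta\|P^\perp k\|$, and hence

$$\|w-ck\|\ge c\cos\theta\,\|k\|\qquad\text{for all }w\in V.\tag{4.6}$$

We construct a $w\in V$ that is closer to $ck$ than this allows. Define

$$a=\frac{cs+mL}{(s+m)(s+L)},\qquad\mu=\frac{2r^2s}{(s+m)(s+L)},\qquad w=av-Qx_0.$$

We have $\operatorname{Re}\mu\ge0$, since $\mu=0$ for $s=0$ and $\mu=2r^2/(s+2c+mL/s)$ otherwise. Direct calculation gives

$$a(s+c)=c-\mu/2,\qquad\mu(s+c)=2r^2(1-a).\tag{4.7}$$

We claim that

$$\begin{aligned}&r^2\|k\|^2-\|w-ck\|^2+\operatorname{Re}\big(\mu\langle v,x_0\rangle\big)\\&\qquad=\big\langle(Q-m)(L-Q)(x_0-ax),\,x_0-ax\big\rangle+\langle\ell(Q)x,x\rangle,\end{aligned}\tag{4.8}$$

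where

$$\ell(q)=r^2-|a(s+q)-c|^2-|a|^2(q-m)(L-q).$$

By diagonalising $Q$, it suffices to check this for scalars $Q=q$, $x$ and $x_0$. With $\tau=q-c$ we have $(q-m)(L-q)=r^2-\tau^2$ and

$$w-ck=\big(a(s+q)-c\big)x-\tau x_0=(a\tau-\mu/2)x-\tau x_0.$$

The coefficients of $|x_0|^2$ in (4.8) agree, and those of $|x|^2$ agree by the definition of $\ell$. The remaining term on the left is the real part of $x\bar x_0$ times

$$-2r^2+2\tau(a\tau-\mu/2)+\mu(s+c+\tau)=-2a(r^2-\tau^2),$$

by (4.7). This matches the right-hand side and proves (4.8).

The $q^2$ terms in $\ell$ cancel, so $\ell$ is affine. Its endpoint values are

$$\ell(m)=r^2\Big(1-\frac{L^2}{|s+L|^2}\Big)\ge0,\qquad\ell(L)=r^2\Big(1-\frac{m^2}{|s+m|^2}\Big)\ge0.$$

So the right-hand side of (4.8) is nonnegative. Since $\langle v,x_0\rangle=-\|Ax_0\|^2$ and $\operatorname{Re}\mu\ge0$, we conclude that

$$\|w-ck\|\le r\|k\|=c\sin\phi\,\|k\|.$$

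By (1.3), $\sin\phi<\cos\theta$, so (4.6) forces $k=0$. Then $(s+Q+A^*A)x=0$, which is impossible for $\operatorname{Re}s\ge0$ and $x\neq0$. All eigenvalues therefore have negative real part. For quadratic $R$ the system (4.5) is affine, and stability is global. ∎

For global convergence with a nonquadratic regulariser we use a small-gain argument [16]. The main task is to bound the gain independently of $A$ and $\lambda$, and by a fixed multiple of $\tan\phi$.

**Theorem 4.5 (Global convergence to $\hat x$).** *Let $\theta<\pi/2$ and $(2+\sqrt2)\rho<1$. For every $R\in\mathcal R_\kappa$, $y\in Y$ and $\lambda>0$, there are $C,\omega>0$ such that every solution of (4.5) satisfies*

$$\|x(t)-\hat x\|\le Ce^{-\omega t}\|x(0)-\hat x\|.$$

*Proof.* Absorb $\lambda$ into $R$, translate $\hat x$ to the origin, and subtract from $R$ its tangent plane there. The subtraction does not affect $\mathcal M_R$ or $\Pi$, because $\nabla R(\hat x)\in V$. Now $R\ge0$, $R(0)=0$, $\nabla R(0)=0$ and $N(0)=0$.

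Write

$$x=u+n,\qquad\Pi(x)=u_0+n_0,\qquad d=u_0-u,\qquad e=n-n_0.$$

The identity $Z\Pi(x)=Zx$ gives $d=Te$. With $H=A^*A$ and $g=\nabla R(x)$, we have

$$\dot x+Hx+g=-Hd,\qquad\|d\|\le\tan\theta\,\|e\|.\tag{4.9}$$

Solutions exist for all time because the field is Lipschitz. Let $\|\cdot\|_t$ be the norm of $L^2(0,t;X)$. Below, $C_0$ denotes varying multiples of $\|x(0)\|$, with factors independent of $t$ and of the trajectory.

*Step 1: removing $H$.* Let $p(t)\in V$ solve $\dot p+Hp=-Hd$ with $p(0)=0$. The operator $H$ is invertible on $V$, and

$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\langle H^{-1}p,p\rangle=-\langle p+d,p\rangle.$$

Hence $\int_0^t\langle p+d,p\rangle\le0$. Expanding $d=(p+d)-p$ gives

$$\|p\|_t^2+\|p+d\|_t^2\le\|d\|_t^2.\tag{4.10}$$

The difference $z=x-p$ solves $\dot z+Hz+g=0$. Testing with $z$ gives

$$\int_0^t\langle g,x-p\rangle\le\tfrac12\|x(0)\|^2.\tag{4.11}$$

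*Step 2: a bound for small $\phi$.* By Lemma 2.1(i),

$$\|g\|^2+c^2\cos^2\phi\,\|x\|^2\le2c\langle g,x\rangle\le2c\langle g,x-p\rangle+\|g\|^2+c^2\|p\|^2.$$

Integrating and using (4.10) and (4.11), we obtain

$$\|x\|_t\le\sec\phi\,\|d\|_t+C_0.\tag{4.12}$$

Next, $\dot n+cn=P^\perp(cx-g)$, and the right-hand side has norm at most $r\|x\|$. Young's convolution inequality yields $\|n\|_t\le\sin\phi\|x\|_t+C_0$. Moreover,

$$\|n_0\|\le\tan\phi\,\|u_0\|\le\tan\phi\,(\|x\|+\|d\|).$$

Combining these estimates gives

$$\|e\|_t\le(2+\sec\phi)\tan\phi\,\|d\|_t+C_0.\tag{4.13}$$

*Step 3: a bound for large $\phi$.* We have $x+d=\Pi(x)+e$, and $\nabla R(\Pi(x))\in V$ is orthogonal to $e$. Strong convexity and $R\ge0$ therefore give $\frac m2\|e\|^2\le R(x+d)$. Convexity and $L$-smoothness give [14, Theorem 2.1.5]

$$R(x+d)\le R(x)+\langle g,d\rangle+\tfrac L2\|d\|^2,\qquad R(x)\le\langle g,x\rangle-\tfrac1{2L}\|g\|^2.$$

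Together,

$$\begin{aligned}\tfrac m2\|e\|^2&\le\langle g,x-p\rangle+\langle g,p+d\rangle-\tfrac1{2L}\|g\|^2+\tfrac L2\|d\|^2\\&\le\langle g,x-p\rangle+\tfrac L2\|p+d\|^2+\tfrac L2\|d\|^2.\end{aligned}$$

By (4.10) and (4.11),

$$\|e\|_t\le\sqrt{2\kappa}\,\|d\|_t+C_0.\tag{4.14}$$

*Step 4: closing the loop.* For $\phi\le\pi/4$ use (4.13). For $\phi\ge\pi/4$ use (4.14) and $\sqrt\kappa=(1+1/\sin\phi)\tan\phi$. In both cases

$$\|e\|_t\le(2+\sqrt2)\tan\phi\,\|d\|_t+C_0.$$

With (4.9) and $(2+\sqrt2)\rho<1$, this implies $\|d\|_t\le C_0$. By (4.12) and time invariance,

$$\int_\tau^\infty\|x\|^2\le C_1\|x(\tau)\|^2\qquad\text{for all }\tau\ge0.$$

We finish with Datko's argument [5]. If $\Lambda$ is the Lipschitz constant of the field, then for $\tau\le t$,

$$\|x(t)\|^2\le\|x(\tau)\|^2+2\Lambda\int_\tau^t\|x\|^2\le C_2\|x(\tau)\|^2.$$

Integrating over $\tau\in[0,t]$ gives $t\|x(t)\|^2\le C_1C_2\|x(0)\|^2$. So the norm halves over every interval of a fixed length, and exponential decay follows. ∎

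## 5. Computational considerations

In [11], intermediate iterates are added to the training set to keep the forward error small along the trajectory. The correction (4.3) has a different target. At an intermediate iterate $x$ it returns $A\Pi(x)$ rather than $Ax$. When the two operators have equal rank, this target is determined by its values at accurate reconstructions, and the convergence result tolerates errors in those values.

**Corollary 5.1 (Inexact training and finite steps).** *In the setting of Theorem 4.5, let $\operatorname{rank}A=\operatorname{rank}\widetilde A$. There are $\gamma_0,C>0$ with the following property. If a correction satisfies*

$$\sup_{x\in\mathcal M_R}\|A_\Theta(x)-Ax\|\le\varepsilon,\qquad\sup_{\xi\in Y}\|A^*_\Phi(\xi)-A^*\xi\|\le\varepsilon,$$

*then for $0<\gamma\le\gamma_0$ and any $x_0$, the iterates $x_{j+1}=x_j-\gamma\big(D_y(x_j)+\lambda\nabla R(x_j)\big)$ satisfy*

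$$\limsup_{j\to\infty}\|x_j-\hat x\|\le C\varepsilon.$$

*Proof.* Counting dimensions gives $\ker Z=K$. Hence $A_\Theta(x)=A_\Theta(\Pi(x))$ for every $x$, and the corrected field differs from that of (4.5) by at most $(1+\|A\|)\varepsilon$ everywhere.

Choose $t_0$ such that the flow (4.5) has reduced the distance to $\hat x$ by a factor of four at all times $t\ge t_0$. Its field is Lipschitz and vanishes at $\hat x$. So for $\gamma\le1$, the standard error estimate for Euler's method gives

$$\|x_j-x(j\gamma)\|\le C'(\gamma\|x_0-\hat x\|+\varepsilon),\qquad j\le j_0:=\lceil t_0/\gamma\rceil.$$

If $C'\gamma\le1/4$, then $\|x_{j_0}-\hat x\|\le\frac12\|x_0-\hat x\|+C'\varepsilon$. Repeating this over successive blocks of $j_0$ steps proves the claim. ∎

## 6. Conclusion

A forward-adjoint correction can leave the range of the approximate adjoint only by restricting the regularisers it works with. Within the class $\mathcal R_\kappa$, it can turn the data gradient out of that range by at most $2\arctan\kappa^{-1/2}$. When this exceeds the angle $\theta$ between the two models, the loss of information in $\widetilde A$ costs nothing at the solution. Every regulariser in the class then has an exact correction, which is locally stable wherever the regulariser is $C^2$.

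Two questions remain open. We have not found the largest constant $\rho_*$ such that $\rho<\rho_*$ guarantees global convergence; our results give $1/(2+\sqrt2)\le\rho_*<1$. Also, Proposition 4.3 shows that structured regularisers can lie beyond the threshold and still admit exact corrections, and their stability is not covered by our analysis.

## Appendix A. A periodic orbit below the threshold

We show that the hypothesis of Theorem 4.5 cannot be weakened to (1.3). The idea of seeking a cycle with rotational symmetry is borrowed from the study of the heavy-ball method [7].

**Proposition A.1 (Failure of global convergence).** *There are surjective $A,\widetilde A:\mathbb R^6\to\mathbb R^4$, a number $\kappa$ satisfying (1.3), and $R\in\mathcal R_\kappa$ such that, for every exact correction, (1.2) with $y=0$ and $\lambda=1$ has a nonconstant periodic solution.*

*Proof.* Let $X=\mathbb C^3$, with the real part of the Hermitian product $\langle\cdot,\cdot\rangle$ as inner product. Let $Y=V=\mathbb C^2\times\{0\}$. For small $\varepsilon>0$, put $s=i/\varepsilon$ and $\nu=\sqrt{15/(1+\varepsilon^2)}$, and define

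$$\begin{aligned}p_0&=(4/\varepsilon,\,-1/\varepsilon,\,-\nu),&q_0&=(4\varepsilon,\,\varepsilon,\,(1+\varepsilon^2)\nu),\\p_1&=(\alpha/\varepsilon,\,1/\varepsilon,\,\eta),&q_1&=(0.9\varepsilon,\,\beta\varepsilon,\,\gamma).\end{aligned}$$

The numbers $\alpha,\eta,\gamma,\beta$ are determined, in this order, by

$$\begin{aligned}\alpha+(s+1)\varepsilon^2(\alpha+0.9)&=-\varepsilon,&4\alpha+1+(1+\varepsilon^2)\nu\eta&=0,\\ \eta+(s+1)(\gamma+\varepsilon^2\eta)&=0,&0.9\bar\alpha+\beta+\gamma\bar\eta&=2.\end{aligned}$$

As $\varepsilon\to0$, we have $\alpha\to0$, $\eta\to-1/\sqrt{15}$, $\gamma\to0$ and $\beta\to2$.

*The regulariser.* By construction,

$$\langle q_0,p_0\rangle=\langle q_0,p_1\rangle=0,\qquad\langle q_1,p_1\rangle=2,\qquad\langle q_1,p_0\rangle\to1.6.$$

Consider the seminorm $\sigma(q)=\max_{j=0,1}|\langle q,p_j\rangle|$. It satisfies $\sigma(q)\ge\operatorname{Re}\langle q,p_j\rangle$, and for small $\varepsilon$ equality holds at $q=q_j$. Thus $p_j\in\partial\sigma(q_j)$. Define

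$$R(x)=\tfrac12\|x\|^2+\min_q\Big(\sigma(q)+\frac{\|x-q\|^2}{2\varepsilon^2}\Big).$$

The second term is a Moreau envelope. Hence $R\in\mathcal R_\kappa$ with $\kappa=1+\varepsilon^{-2}$, and

$$\nabla R(x_j)=x_j+p_j\qquad\text{at }x_j:=q_j+\varepsilon^2p_j.$$

Moreover, $\nabla R$ commutes with multiplication by complex numbers of modulus one.

*The operators.* We have $x_0=(8\varepsilon,0,\nu)$ and $\nabla R(x_0)\in V$. The vector $v=sx_1+\nabla R(x_1)$ has first entry $-1$ and third entry $0$. So there is a Hermitian positive definite $H$ on $V$ with $HPx_0=-v$: prescribe its first column as $-v/(8\varepsilon)$ and take the remaining diagonal entry large. With $k=x_1-x_0$, set

$$A=H^{1/2}P,\qquad\widetilde Az=Pz-(z_3/k_3)Pk.$$

Both operators are onto $Y$, and $K=\mathbb Ck$. As $\varepsilon\to0$,

$$\frac{\tan^2\theta}{\varepsilon^2}=\frac{\|Pk\|^2}{\varepsilon^2|k_3|^2}\to\frac{7.1^2+3^2}{15},\qquad\varepsilon^2\tan^2\phi=\frac1{4(1+\varepsilon^2)}\to\frac14.$$

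Therefore $\rho^2\to59.41/60<1$, and (1.3) holds for small $\varepsilon$.

*The orbit.* Let $x(t)=e^{st}x_1$. The point $e^{st}x_0$ lies in $\mathcal M_R$ and differs from $x(t)$ by an element of $K$. By Proposition 4.1, every exact correction satisfies

$$D_0(x(t))=A^*Ae^{st}x_0=-e^{st}v.$$

Hence

$$-D_0(x(t))-\nabla R(x(t))=e^{st}\big(v-\nabla R(x_1)\big)=s\,x(t)=\dot x(t).$$

Since $s$ is imaginary and $x_1\ne0$, this solution is periodic and nonconstant. ∎
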